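\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\backmc}{\texttt{BackMC}}
\newcommand{\op}[1]{\textup{\textsc{#1}}}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}

\title{Local PageRank Estimation on Undirected Graphs below $\sqrt m$:\\
Tight Bounds for Every Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how the cost of estimating the PageRank
score of one node $t$ in an undirected graph depends on the degeneracy of the
graph. Wang (KDD~'24) gave the bound $O(\min(d_t,\sqrt m)/\dmin)$, where $m$ is
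the number of edges, $d_t$ the degree of $t$, and $\dmin$ the minimum degree.
Kwok, Wei and Yang sharpened it to $O(\min(d_t,m/d_t)/\dmin)$. We prove that for
degeneracy $\kappa$, constant teleport probability $\alpha$ and constant
accuracy, the complexity is
\[
\Theta\!\left(\frac1{\dmin}\min\!\left(d_t,\ \frac m{d_t},\
\kappa\,F\!\Big(\frac{2m}{\kappa d_t}\Big)\right)\right),
\quad\text{where } F(x)=\frac{e^{s}}{1+s},\
s=\sqrt{2\ln\tfrac1{1-\alpha}\cdot\ln\max(x,1)} .
\]
The function $F$ is subpolynomial. Our bound is never worse than the earlier
ones, and it is $o(\sqrt m/\dmin)$ for every target as soon as
$\kappa=o(\sqrt m)$. On $n$-node planar graphs, and on graphs of any bounded
degeneracy, the worst-case bound drops from $O(\sqrt n)$ to
$\exp(\Theta(\sqrt{\log n}))$. The algorithm does not need to know $\kappa$ or
$m$. The matching lower bound covers all feasible values of the parameters, and
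on sparse graphs it persists when adjacency and degree-sorted neighbor queries
are allowed.
\end{abstract}

\section{Introduction}

PageRank~\cite{BP98} ranks the nodes of a graph by the probability that a short
random walk from a random node ends there. When the graph is large and only one
score is wanted, we would like to obtain it after inspecting a small part of the
graph. This paper studies that task on undirected graphs. Given a target $t$ in
a graph with $n$ nodes and $m$ edges, we must output its score $\pi(t)$ up to a
factor $1\pm c$, with failure probability at most $p_f$. Unless they are
displayed, $c$, $p_f$ and the teleport probability $\alpha$ are constants.

\header{Theoretical Motivations.}
Wang's algorithm \backmc~\cite{Wang24} solves the problem in time
$O(\min(d_t,\sqrt m)/\dmin)$ by sampling walks from $t$. Kwok, Wei and
Yang~\cite{KWY25} replaced $\sqrt m$ by $m/d_t$ inside the minimum. Bertram and
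Jensen~\cite{BJ26} obtained $O(\min(d_t,\sqrt n))$ with a stronger oracle. The
terms $\sqrt m$ and $\sqrt n$ are optimal over all graphs in the respective
models~\cite{Wang24,BJ26}. However, each of these bounds is $\Theta(\sqrt n)$
even for a node of degree $\sqrt n$ in a tree. This raises the question of which
graphs force a polynomial cost, and what the cost is on the others.

We answer it in terms of the \emph{degeneracy} $\kappa$, the largest minimum
degree of a subgraph. Degeneracy is within a factor two of arboricity, and it is
at most $\sqrt{2m}$. In triangle listing, a factor $\sqrt m$ can simply be
replaced by $\kappa$~\cite{CN85}. For PageRank this is almost true: a
subpolynomial correction factor is necessary, and we find it up to a constant.

\header{Applications Significance.}
Many graph models have nodes of very high degree and yet small degeneracy. Planar
graphs have $\kappa\le5$. Preferential attachment graphs, in which each node
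links to $O(1)$ earlier nodes, have $\kappa=O(1)$. On these graphs we obtain time
$n^{o(1)}$ for every target, including the hubs. If $O(nx^{1-\gamma})$ nodes have
degree at least $x$ for every $x$, with $\gamma>2$, then
$\kappa=O(n^{1/\gamma})$ and we obtain time $n^{1/\gamma+o(1)}$. The correction
factor is small at realistic sizes: for $\alpha=0.2$ we have $F(10^{10})<6$.

\subsection{Our Contributions}

Throughout the paper, $\beta=1-\alpha$ and $\lambda=\ln(1/\beta)$. For $x>0$ let
\[
s(x)=\sqrt{2\lambda\ln\max(x,1)},\qquad F(x)=\frac{e^{s(x)}}{1+s(x)},
\]
and define
\[
\Psi(m,\kappa,d)=\min\!\left(d,\ \frac{2m}d,\
\kappa F\Big(\frac{2m}{\kappa d}\Big)\right),
\qquad
\Phi(m,\kappa)=\kappa F\Big(\frac{2m}{\kappa^2}\Big).
\]
\begin{itemize}
\item We show that $\pi(t)$ can be estimated in expected time
$O(\Psi(m,\kappa,d_t)/\dmin)$ (Theorem~\ref{thm:upper}). In particular, the term
$\sqrt m$ in the main theorem of~\cite{Wang24} can be replaced by
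$\Phi(m,\kappa)\le\kappa\cdot m^{o(1)}$. The algorithm is \backmc\ with a
standard stopping rule. The new ingredient is a sharp lower bound on PageRank
scores, which we prove by an entropy argument.

\item We prove a matching lower bound for every feasible choice of $n$, $m$,
$\kappa$, $\dmin$ and $d_t$ (Theorem~\ref{thm:lower}). Hence the complexity for a
worst-case target is $\Theta(\Phi(m,\kappa)/\dmin)$. On forests, on planar
graphs, and on graphs of any bounded degeneracy, it is
\begin{equation}\label{eq:planar}
\Theta\!\left(\frac{\exp\big(\sqrt{2\lambda\ln n}\,\big)}{\sqrt{\ln n}}\right).
\end{equation}

\item We extend the lower bound to the strongest oracle of~\cite{BJ26}
(Theorem~\ref{thm:sorted}). There the complexity for a worst-case target is
$\Theta(\min(\Phi(m,\kappa),\sqrt n))$, so~\eqref{eq:planar} remains tight.
\end{itemize}

\section{Preliminaries}

The graph $G=(V,E)$ is simple and undirected, and has no isolated nodes. A graph
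has degeneracy at most $\kappa$ exactly when its nodes can be deleted one by one
so that each has at most $\kappa$ remaining neighbors when it is deleted. We fix
such an order and say that an edge is \emph{owned} by the endpoint deleted first.
Every node owns at most $\kappa$ edges. If the degeneracy equals $\kappa$, then
$\dmin\le\kappa$, $\kappa^2\le2m$ and $m\le\kappa n$. Table~\ref{tbl:notation}
collects our notation.

\begin{table}[ht]
\centering\small
\caption{Notation.}\label{tbl:notation}
\begin{tabular}{ll}\toprule
Symbol & Meaning\\\midrule
$n,\ m,\ \kappa$ & number of nodes, number of edges, degeneracy\\
$d_v,\ \dmin,\ \dmax$ & degree of $v$, minimum degree, maximum degree\\
$\vol(S)$ & $\sum_{v\in S}d_v$\\
$\alpha,\ \beta,\ \lambda$ & teleport probability, $1-\alpha$, $\ln(1/\beta)$\\
$\pi(t),\ \pi(u,t)$ & PageRank and Personalized PageRank scores\\
$h(t)$ & normalized score $n\pi(t)/d_t$\\
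$c,\ p_f$ & relative error, failure probability\\\bottomrule
\end{tabular}
\end{table}

We use the inequalities $\lambda/(1+\lambda)\le\alpha\le\lambda$ and the
following properties of $F$.

\begin{lemma}\label{lem:F}
The function $F$ is nondecreasing and at least $1$. Moreover:
\begin{enumerate}
\item[(a)] $F(ax)\le a^\lambda F(x)$ for $a\ge1$ and $x>0$;
\item[(b)] $F(x)\le\sqrt x/\beta$ for $x\ge1$;
\item[(c)] $F(x/F(x))\ge\beta^2F(x)$ for $x\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=s(x)$. The function $F$ is continuous and equals $1$ on $(0,1]$. For
$x>1$, the derivative of $\ln F$ with respect to $\ln x$ is
$\lambda/(1+s)\in[0,\lambda]$. This gives monotonicity and (a). The AM--GM
inequality gives $s\le\lambda+\frac12\ln x$, and hence (b). For (c), let
$s'=s(x/F(x))\le s$. Since $\ln F(x)\le s$, we have $s^2-s'^2\le2\lambda s$. So
$s-s'\le2\lambda$, and $e^{s'}/(1+s')\ge e^{-2\lambda}e^s/(1+s)$.
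\end{proof}

If $d\le\kappa$ then $\Psi\le d\le\Phi$, and if $d\ge\kappa$ then $\Psi\le\Phi$
by monotonicity. With part (b), this gives
\begin{equation}\label{eq:PsiPhi}
\Psi(m,\kappa,d)\le\Phi(m,\kappa)\le\sqrt{2m}/\beta .
\end{equation}
By part (a), changing $m$ by a constant factor changes $\Psi$ and $\Phi$ by at
most a constant factor.

\subsection{PageRank}

Let $X_0,X_1,\dots$ be a simple random walk on $G$. An \emph{$\alpha$-discounted
walk} is such a walk stopped at an independent time that equals $i\ge0$ with
probability $\alpha\beta^i$. The PageRank score $\pi(t)$ is the probability that
this walk stops at $t$ when $X_0$ is uniform on $V$.

\subsection{Personalized PageRank}

Let $\pi(u,t)$ be the same probability when $X_0=u$, so that
$\pi(t)=\frac1n\sum_u\pi(u,t)$. Reversing each path shows that
$d_u\pi(u,t)=d_t\pi(t,u)$; see~\cite{LBG15}. This yields the identity
behind~\cite{WW23,Wang24}:
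\begin{equation}\label{eq:h}
h(t):=\frac{n\pi(t)}{d_t}=\sum_{v\in V}\frac{\pi(t,v)}{d_v}
=\sum_{i\ge0}\alpha\beta^i\,\E\!\left[\frac1{d_{X_i}}\,\middle|\,X_0=t\right].
\end{equation}
The degrees of the neighbors of $t$ sum to at most $2m$, so
$\E[1/d_{X_1}]\ge1/\E[d_{X_1}]\ge d_t/(2m)$. The terms $i=0$ and $i=1$ therefore
give the known bounds~\cite{WW23,KWY25}
\begin{equation}\label{eq:easy}
h(t)\ge\frac\alpha{d_t},\qquad h(t)\ge\frac{\alpha\beta d_t}{2m}.
\end{equation}

\subsection{Computational Model}

We work in the model of~\cite{Wang24}. Time is measured on a RAM, and the graph
is available through three unit-cost queries. The query $\op{deg}(v)$ gives
$d_v$, $\op{neigh}(v,i)$ gives the $i$-th neighbor of $v$, and $\op{jump}()$
gives a uniformly random node. Our upper bound uses only the first two. For lower
bounds we also consider two queries studied in~\cite{BJTWY25,BJ26}:
$\op{adj}(u,v)$ tests adjacency, and $\op{sorted}(v,i)$ gives the $i$-th neighbor
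of $v$ in order of nondecreasing degree.

As in~\cite{KWY25}, the algorithm is told $n$ and $\dmin$. Any positive lower
bound on $\dmin$, such as $1$, may be supplied instead, and it then replaces
$\dmin$ in the running time.

\section{Related Work}

Local PageRank estimators are built from walk sampling~\cite{FRCS05}, from local
push operations~\cite{ABC07,WW23}, or from both~\cite{LBG15}.
Table~\ref{tbl:comparison} lists the bounds for undirected graphs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Estimating $\pi(t)$ on undirected graphs, for constant $\alpha,c,p_f$.}
\label{tbl:comparison}
\begin{tabular}{lll}\toprule
Method & Complexity & Worst case for $\kappa=O(1)$\\\midrule
Monte Carlo~\cite{FRCS05} & $O(n)$ & $n$\\
Bidirectional~\cite{LBG15} & $O(\sqrt{nd_t})$ & $n$\\
\texttt{SetPush}~\cite{WW23} & $O(\min(d_t,\sqrt m)\log n)$ & $\sqrt n\log n$\\
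\backmc~\cite{Wang24} & $O(\min(d_t,\sqrt m)/\dmin)$ & $\sqrt n$\\
Kwok, Wei, Yang~\cite{KWY25} & $O(\min(d_t,m/d_t)/\dmin)$ & $\sqrt n$\\
Bertram, Jensen~\cite{BJ26} (all five queries) & $O(\min(d_t,\sqrt n))$ & $\sqrt n$\\
\midrule
This paper & $\Theta(\Psi(m,\kappa,d_t)/\dmin)$ &
$e^{\sqrt{2\lambda\ln n}}/\sqrt{\ln n}$\\\bottomrule
\end{tabular}
\end{table}

The closest upper bound is Theorem~1.9 of Kwok, Wei and Yang~\cite{KWY25}. They
show that sampling walks from $t$ takes time $O(1/(c^2\alpha\dmin h(t)))$, also
on Eulerian digraphs, and they bound $1/h(t)$ by
$O(\min(d_t/\alpha,\,m/(\alpha d_t),\,\dmax,\,\sqrt m))$. We follow the same
route, and determine how large $1/h(t)$ can be at each degeneracy. Henning, van
der Hofstad and Litvak~\cite{HHL24} compare PageRank with degree for a different
purpose, namely to study the tail of the PageRank distribution.

Degeneracy and arboricity have been used to speed up subgraph
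listing~\cite{CN85}, the estimation of degree moments~\cite{ERS16}, and edge
sampling~\cite{ERR19}. The last of these runs random walks through a layering of
a graph of low arboricity. Our proof bounds the size of a graph from below by the
entropy that a walk gains in each step. This idea is in the spirit of the Moore
bound for irregular graphs of Alon, Hoory and Linial~\cite{AHL02}.

On the lower bound side, the hard instances of~\cite{Wang24} have
$d_t=\Theta(\sqrt m)$ and require $\Omega(\sqrt m/\dmin)$ queries. Bertram and
Jensen~\cite{BJ26} prove that the worst-case complexity is $\Theta(\sqrt n)$ when
\op{jump}, \op{adj} and \op{sorted} are all present, and $\Theta(\sqrt m)$
otherwise. Neither result is parameterized by degeneracy. General directed graphs
are treated in~\cite{WWWY24,TWWY25,TW25}; identity~\eqref{eq:h} is not available
there.

\section{Algorithm}\label{sec:algorithm}

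This section proves the following upper bound.

\begin{theorem}\label{thm:upper}
Let $G$ have $m$ edges and degeneracy $\kappa$, let $t\in V$, and let
$\alpha,c,p_f\in(0,1)$. With probability at least $1-p_f$,
Algorithm~\ref{alg:main} returns a $(1\pm c)$-approximation of $\pi(t)$. Its
expected running time is
\begin{equation}\label{eq:time}
O\!\left(\frac{\ln(2/p_f)}{c^2\alpha\beta\,\dmin}\cdot
\min\!\left(\frac{d_t}\alpha,\ \frac m{\alpha d_t},\
\kappa F\Big(\frac{2m}{\kappa d_t}\Big)\right)\right),
\end{equation}
where the hidden constant is absolute. For constant $\alpha,c,p_f$, this is
$O(\Psi(m,\kappa,d_t)/\dmin)$.
\end{theorem}

Algorithm~\ref{alg:main} is the estimator of~\cite{Wang24} with a stopping rule
in the style of Dagum, Karp, Luby and Ross~\cite{DKLR00}. Adaptive stopping is
suggested in~\cite{Wang24}, and the resulting running time in terms of $h(t)$
appears in~\cite{KWY25}.

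\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\backmc\ with a stopping rule}\label{alg:main}
\KwIn{graph oracle, target $t$, and $n,\dmin,\alpha,c,p_f$}
\KwOut{an estimate of $\pi(t)$}
$\Lambda\gets8c^{-2}\ln(2/p_f)$;\quad $W\gets0$;\quad $n_r\gets0$\;
\While{$W<\Lambda$}{
  $v\gets$ the endpoint of a fresh $\alpha$-discounted walk from $t$\;
  $W\gets W+\dmin/d_v$;\quad $n_r\gets n_r+1$\;
}
\Return $\dfrac{d_t}{n\,\dmin}\cdot\dfrac\Lambda{n_r}$\;
\end{algorithm}

\subsection{Analysis}

The main task is to bound $h(t)$ from below. By~\eqref{eq:h}, $h(t)$ is small
only if the walk stays at nodes of degree far above $\kappa$ for many steps. Such
a node owns few of its edges. The walk therefore tends to leave it by an edge
that the next node owns, and the next node has at most $\kappa$ such edges. So
the walk keeps spreading out, which cannot go on for long in a graph with $m$
edges.

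To make this precise, start a simple random walk from any distribution $p_0$. Let
$p_i$ be the distribution of $X_i$, and put
\[
y_i=\E\!\left[\frac\kappa{d_{X_i}}\right],\qquad
K_i=\sum_{v\in V}p_i(v)\ln\frac{p_i(v)}{d_v/2m},
\]
where $0\ln0=0$. The number $K_i$ is the relative entropy of $p_i$ with respect
to the stationary distribution, so $K_i\ge0$.

\begin{lemma}\label{lem:step}
For every $i\ge1$ and every $\theta\ge0$,
\[
K_{i-1}-K_i\ \ge\ \theta-e^\theta(y_{i-1}+y_i).
\]
\end{lemma}

\begin{proof}
On the ordered pairs $(u,v)$ of adjacent nodes, define two probability
distributions
\[
P(u,v)=\frac{p_{i-1}(u)}{d_u},\qquad Q(u,v)=\frac{p_i(v)}{d_v}.
\]
The first is the law of $(X_{i-1},X_i)$, so its marginals are $p_{i-1}$ and
$p_i$. Hence $Q>0$ wherever $P>0$, and
\[
K_{i-1}-K_i=\sum_{P>0}P\ln\frac PQ .
\]
Let $B$ be the set of pairs $(u,v)$ whose edge is owned by $v$. For the other
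pairs the edge is owned by $u$. Since each node owns at most $\kappa$ edges,
\[
Q(B)\le\sum_v\frac{\kappa\,p_i(v)}{d_v}=y_i,\qquad
1-P(B)\le\sum_u\frac{\kappa\,p_{i-1}(u)}{d_u}=y_{i-1}.
\]
Jensen's inequality, applied as in the Donsker--Varadhan formula, gives
\[
\theta P(B)-\sum_{P>0}P\ln\frac PQ
=\sum_{P>0}P\ln\frac{Q\,e^{\theta\mathbf 1_B}}P
\le\ln\sum Q\,e^{\theta\mathbf 1_B}
\le\ln(1+e^\theta y_i)\le e^\theta y_i .
\]
Thus $K_{i-1}-K_i\ge\theta(1-y_{i-1})-e^\theta y_i$. The lemma follows from
$\theta\le e^\theta$.
\end{proof}

We now add up these inequalities, choosing $e^\theta$ proportional to the weight
$\beta^i$ that step $i$ has in~\eqref{eq:h}.

\begin{lemma}\label{lem:main}
For every node $t$ and every nonempty set $S\subseteq V$,
\[
\textup{(a)}\quad h(t)\ge\frac{\beta}{4e\,\kappa F\big(2m/(\kappa d_t)\big)},
\qquad\quad
\textup{(b)}\quad\sum_{v\in S}\frac{d_v\,h(v)}{\vol(S)}
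\ge\frac{\beta}{4e\,\kappa F\big(2m/\vol(S)\big)} .
\]
\end{lemma}

\begin{proof}
For (a), start the walk at $t$ and let $N=2m/(\kappa d_t)$. For (b), let
$p_0(v)=d_v/\vol(S)$ on $S$ and let $N=2m/\vol(S)$. In both cases let $\bar h$ be
the left-hand side of the claim. By~\eqref{eq:h},
\begin{equation}\label{eq:hy}
\sum_{i\ge0}\beta^iy_i=\frac{\kappa\bar h}\alpha .
\end{equation}
We first check that for every $\theta\ge0$,
\begin{equation}\label{eq:first}
\ln N-K_1\ge\theta-e^\theta(y_0+y_1).
\end{equation}
In case (b) this is Lemma~\ref{lem:step}, because $K_0=\ln N$. In case (a), $p_1$
is uniform on the $d_t$ neighbors of $t$. Jensen's inequality and
$\ln(e^\theta y_1)\le e^\theta y_1$ then give
\[
K_1=\ln N+\E\!\left[\ln\frac\kappa{d_{X_1}}\right]\le\ln N+\ln y_1
\le\ln N+e^\theta y_1-\theta .
\]

Now set
\[
s=s(N),\qquad\zeta=s+1+\lambda,\qquad L=\lfloor\zeta/\lambda\rfloor\ge1,\qquad
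\theta_i=\zeta-\lambda i\quad(1\le i\le L).
\]
Then $\theta_i\ge0$ and $e^{\theta_i}=e^\zeta\beta^i$. Apply~\eqref{eq:first}
with $\theta_1$, apply Lemma~\ref{lem:step} with $\theta_i$ for $2\le i\le L$,
and add. Using $K_L\ge0$ and~\eqref{eq:hy}, we obtain
\begin{equation}\label{eq:sum}
\frac{s^2}{2\lambda}\ge\ln N-K_L
\ge\sum_{i=1}^L\theta_i-e^\zeta\sum_{i=1}^L\beta^i(y_{i-1}+y_i)
\ge\sum_{i=1}^L\theta_i-\frac{2e^\zeta\kappa\bar h}\alpha .
\end{equation}
With $f=\zeta/\lambda-L\in[0,1)$, the arithmetic series satisfies
\[
\sum_{i=1}^L\theta_i=\frac{\zeta(\zeta-\lambda)}{2\lambda}+\frac{\lambda f(1-f)}2
\ge\frac{(s+1+\lambda)(s+1)}{2\lambda}
\ge\frac{s^2+(1+\lambda)(1+s)}{2\lambda}.
\]
Substituting this into~\eqref{eq:sum} and using $\alpha(1+\lambda)\ge\lambda$
gives
\[
\kappa\bar h\ge\frac{\alpha(1+\lambda)}\lambda\cdot\frac{(1+s)e^{-\zeta}}4
\ge\frac{\beta(1+s)e^{-s}}{4e}=\frac\beta{4e\,F(N)} .\qedhere
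\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The increments $\dmin/d_v$ are independent and lie in $(0,1]$. By~\eqref{eq:h},
their mean is $\mu=\dmin h(t)$. Let $W_j$ be the sum of the first $j$ terms of an
infinite sequence of such increments. The output is correct exactly when
$\Lambda/n_r$ lies in $[(1-c)\mu,(1+c)\mu]$.

If $\Lambda/n_r>(1+c)\mu$, then $W_j\ge\Lambda$ for
$j=\lfloor\Lambda/((1+c)\mu)\rfloor$. Here $\E[W_j]\le\Lambda/(1+c)$, so by the
Chernoff bound this has probability at most $e^{-c^2\Lambda/6}$.

If $\Lambda/n_r<(1-c)\mu$, then $W_j<\Lambda$ for
$j=\lfloor\Lambda/((1-c)\mu)\rfloor$. Here
$\E[W_j]\ge\Lambda/(1-c)-1\ge\Lambda/(1-c/2)$, because $\Lambda\ge2/c$. By the
Chernoff bound this has probability at most $e^{-c^2\Lambda/8}$. The two
probabilities sum to at most $p_f$.

The count $n_r$ is a bounded stopping time for the sequence of walks, and
$W_{n_r}\le\Lambda+1$. Wald's identity gives $\E[n_r]\le(\Lambda+1)/\mu$. One
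walk takes expected time $O(1/\alpha)$. By Wald's identity again, the total
expected time is
\begin{equation}\label{eq:instance}
O\!\left(\frac{\ln(2/p_f)}{c^2\alpha\,\dmin\,h(t)}\right).
\end{equation}
Inserting~\eqref{eq:easy} and Lemma~\ref{lem:main}(a) proves~\eqref{eq:time}.
\end{proof}

Part (b) of Lemma~\ref{lem:main} shows that the expensive targets have small
total degree. This bounds the cost for targets sampled by degree, a workload used
in the experiments of~\cite{Wang24}.

\begin{corollary}
Let $t$ be drawn with probability $d_t/2m$. For every $x\ge1$,
\[
\Pr\big[\,1/h(t)>4e\,\kappa F(x)/\beta\,\big]<1/x .
\]
The expected running time of Algorithm~\ref{alg:main} on such a target is
$O(\kappa/\dmin)$.
\end{corollary}

\begin{proof}
Let $S$ be the set of nodes in the event. If $\vol(S)\ge2m/x$, then
Lemma~\ref{lem:main}(b) gives a node $v\in S$ with
$h(v)\ge\beta/(4e\kappa F(x))$, a contradiction. Consequently
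\[
\E[1/h(t)]\le\frac{4e\kappa}\beta\Big(1+\sum_{j\ge0}2^{-j}F(2^{j+1})\Big),
\]
which is $O(\kappa)$ by Lemma~\ref{lem:F}(b). Now apply~\eqref{eq:instance}.
\end{proof}

\subsection{Comparison with Previous Methods}

Since $\Psi(m,\kappa,d_t)\le\min(d_t,2m/d_t)\le\min(d_t,\sqrt{2m})$,
Theorem~\ref{thm:upper} contains the bounds of~\cite{Wang24,KWY25} for undirected
graphs. For constant $\alpha$, those bounds follow from the first two terms
of~\eqref{eq:h}. Two terms cannot give more even on trees, because $t$ and all
its neighbors may have degree $\Theta(\sqrt n)$. On such a tree our proof uses
$\Theta(\sqrt{\log n})$ terms.

To measure the gain, put $x=2m/\kappa^2$. Then $\sqrt{2m}/\Phi=\sqrt x/F(x)$,
which is $x^{1/2-o(1)}$ as $x\to\infty$. So a cost of $\Omega(\sqrt m/\dmin)$ can
arise only when the graph has a subgraph of minimum degree $\Omega(\sqrt m)$.

The gain does not worsen the dependence on small $\alpha$. If
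$d_t<\alpha\kappa$, the first term of the minimum in~\eqref{eq:time} is below
$\kappa$. Otherwise Lemma~\ref{lem:F}(a) bounds the third term by
$\alpha^{-\lambda}\Phi$, and $\alpha^{-\lambda}\le e$ because
$\lambda\ln(1/\alpha)\le(\alpha/\beta)(\beta/\alpha)=1$. Thus, uniformly for
$\alpha\le1/2$, the running time is $O(\Phi\ln(2/p_f)/(c^2\alpha\dmin))$.
By~\eqref{eq:PsiPhi}, this implies the $O(\sqrt m/(c^2\alpha\dmin))$ bound
of~\cite{KWY25}. Their bound in terms of $\dmax$ also holds for
Algorithm~\ref{alg:main}, since $h(t)\ge1/\dmax$.

\section{Lower Bounds}\label{sec:lower}

Call a tuple $(n,m,\kappa,\delta,d)$ of positive integers \emph{admissible} if
\[
\delta\le\kappa,\qquad\kappa^2\le2m,\qquad\delta n\le2m\le2\kappa n,\qquad
\delta\le d\le n .
\]
The tuple $(n,m,\kappa,\dmin,d_t)$ of any graph and any target is admissible. In
this section we write $\Psi=\Psi(m,\kappa,d)$ and $\Phi=\Phi(m,\kappa)$.

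\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, $C\ge1$ and $\rho\in(0,1]$. There is an $\eta>0$ such that
every admissible tuple has a family of graphs, on a common node set and with a
common target $t$, with the following properties.
\begin{enumerate}
\item Each graph has $\Theta(n)$ nodes and the same number $\Theta(m)$ of edges.
Its degeneracy is exactly $\kappa$, its minimum degree is exactly $\delta$, and
$d_t=d$.
\item Suppose that a randomized algorithm uses \op{deg}, \op{neigh}, \op{jump}
and \op{adj}, and on each graph of the family outputs a value in
$[\pi(t)/C,\,C\pi(t)]$ with probability at least $\rho$. Then on some graph of
the family it makes at least $\eta\Psi/\delta-1$ queries in expectation.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sorted}
Theorem~\ref{thm:lower} also holds for algorithms that use \op{sorted} as well,
except that the number of nodes is between $n$ and $O(n+d\Psi/\delta)$. Since
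$d\Psi\le2m$, this is $\Theta(n)$ whenever $m=O(\delta n)$.
\end{theorem}

Here is the plan. We attach $t$ to a layered graph of degeneracy at most $\kappa$
whose degrees shrink by a factor of about $\beta$ per layer. All layers then
contribute about equally to~\eqref{eq:h}, and $h(t)=O(1/\Psi)$. Next, as
in~\cite{Wang24}, we hide some low-degree nodes among the neighbors of $t$. If
they form a fraction $\Theta(\delta/\Psi)$ of its neighbors, they change $\pi(t)$
by a large constant factor, and finding one takes $\Omega(\Psi/\delta)$ queries.

We begin with the parameters of the layered graph. Let
\[
k=\min\big(\kappa,\ d,\ \lfloor2m/d\rfloor\big),\qquad
N=\begin{cases}2m/(\kappa d)&\text{if }k=\kappa,\\1&\text{otherwise.}\end{cases}
\]
Then $N\ge1$, and
\begin{equation}\label{eq:kN}
kdN\le2m,\qquad dN\le2n,\qquad\delta\le k\le\Psi\le2kF(N).
\end{equation}
The first inequality is immediate. The second uses $m\le\kappa n$ and $d\le n$.
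We have $k\ge\delta$ because $2m/d\ge\delta n/d\ge\delta$, and $k\le\Psi$ because
$F\ge1$. Finally, $\Psi\le kF(N)$ if $k=\kappa$, and otherwise
$\Psi\le\min(d,2m/d)\le2k$.

\begin{lemma}\label{lem:branch}
There are integers $L\ge1$ and $b_1\ge\dots\ge b_L\ge2$ such that
\[
\prod_{i=1}^Lb_i\le2N,\qquad kb_1\le2\Psi,\qquad
\Gamma(b):=\sum_{i=1}^L\frac{\alpha\beta^i}{b_i}+\beta^{L+1}
\le\frac{13k}{\beta\Psi}.
\]
\end{lemma}

\begin{proof}
Let $s=s(N)$ and $\xi=s-\ln(3+s)$, so that $e^{-\xi}\le3/F(N)\le6k/\Psi$. We
first find a nonincreasing sequence $b'$ of integers, each at least $2$, with
product at most $2N$ and $\Gamma(b')\le2e^{\lambda-\xi}$.

If $\xi<\lambda$, take $L=1$ and $b'_1=2$. This works because $\Gamma(b')\le1$.
Otherwise take
\[
L=\lfloor\xi/\lambda\rfloor,\qquad\tau=\lambda L,\qquad
b'_i=\big\lceil(2+\tau)e^{\lambda(L-i)}\big\rceil\le(3+\tau)e^{\lambda(L-i)} .
\]
Since $\tau\le\xi\le s$, we have $\tau+\ln(3+\tau)\le s$. Therefore
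\[
\ln\prod_{i=1}^Lb'_i\le L\ln(3+\tau)+\frac{\lambda L^2}2
\le\frac{(\tau+\ln(3+\tau))^2}{2\lambda}\le\frac{s^2}{2\lambda}=\ln N .
\]
Since $\alpha L\le\tau$ and $\tau>\xi-\lambda$, we also have
\[
\Gamma(b')\le\frac{\alpha L\,e^{-\tau}}{2+\tau}+e^{-\tau}\le2e^{-\tau}
\le2e^{\lambda-\xi}.
\]

In both cases $\Gamma(b')\le12k/(\beta\Psi)$. Now let
$b_i=\min(b'_i,\lfloor\Psi/k\rfloor+1)$. The cap is at least $2$ and lies in
$[\Psi/k,\,2\Psi/k]$. So $kb_1\le2\Psi$, and $1/b_i\le1/b'_i+k/\Psi$ gives
$\Gamma(b)\le\Gamma(b')+k/\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The graphs.} We use three disjoint graphs $H$, $Z$ and $R$.
\begin{itemize}
\item To build $H$, take $\lceil d/k\rceil$ rooted trees with levels
$1,\dots,L+1$. The roots are on level $1$, and every node on a level $i\le L$ has
$b_i$ children. Replace each tree node by $k$ independent nodes, and each tree
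edge by a complete bipartite graph $K_{k,k}$. Every node of $H$ has degree at
least $k$, and a node on a level $i\le L$ has degree at least $kb_i$. Level $1$
has between $d$ and $2d$ nodes. Fix $d$ of them, $a_1,\dots,a_d$. The level sizes
at least double, so by~\eqref{eq:kN} the graph $H$ has at most $8dN\le16n$ nodes
and at most $8kdN\le16m$ edges.

\item $Z$ consists of $\lceil n/\delta\rceil$ copies of $K_{\delta,\delta}$. It
has between $2n$ and $4n$ nodes and at most $2\delta n\le4m$ edges. Fix distinct
nodes $z_1,\dots,z_d$ on the left sides of these copies.

\item $R$ is $K_{\kappa,\lceil2m/\kappa\rceil}$. Since
$\kappa\le2m/\kappa\le2n$, it has minimum degree $\kappa$, degeneracy $\kappa$,
at most $4n$ nodes, and between $2m$ and $4m$ edges.
\end{itemize}
For $\sigma\in\{0,1\}^d$, obtain $G_\sigma$ from $H\cup Z\cup R$ by adding the
node $t$. Its $j$-th neighbor is $a_j$ if $\sigma_j=0$, and $z_j$ if
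$\sigma_j=1$. In the list of that neighbor, $t$ comes last. All other list
entries are fixed independently of $\sigma$. Thus \emph{every query can be
answered by reading at most one bit of $\sigma$}, even if the algorithm knows the
construction and all node names.

The numbers of nodes and edges are as claimed; let $n'$ be the number of nodes.
All degrees are at least $\delta$, with equality on the right sides of $Z$. To
bound the degeneracy, delete the levels of $H$ in the order $L+1,\dots,1$, then
the right sides of $Z$, then its left sides, and then $t$. Each of these nodes
has at most $k\le\kappa$ remaining neighbors when it is deleted. Only $R$ is
left, so the degeneracy is exactly $\kappa$. This proves the first property.

\smallskip
\emph{The score of $t$.} Let $\sigma$ have $w$ ones, and start a simple random
walk at $t$. The probability that one of its first $i$ steps goes from $t$ into
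$Z$ is at most $iw/d$. In that case we use $d_{X_i}\ge\delta$. Otherwise $X_i$ is
$t$, or lies in $H$ on a level at most $i$. Put $b_i=1$ for $i>L$. Since the
sequence $b$ is nonincreasing,
\begin{equation}\label{eq:level}
\E\!\left[\frac1{d_{X_i}}\right]\le\frac1d+\frac1{kb_i}+\frac{2iw}{d\delta}
\qquad(i\ge1).
\end{equation}
The factor $2$ is spare here and will be needed for Theorem~\ref{thm:sorted}.
Now use~\eqref{eq:h}, Lemma~\ref{lem:branch}, $\Psi\le d$ and
$\sum_i\alpha\beta^ii=\beta/\alpha$ to get
\[
h(t)\le\frac1d+\frac{\Gamma(b)}k+\frac{2\beta w}{\alpha d\delta}
\le\frac{14}{\beta\Psi}+\frac{2w}{\alpha d\delta}.
\]
In the other direction, $X_1$ has degree $\delta+1\le2\delta$ with probability at
least $w/d$. So $h(t)\ge\alpha\beta w/(2d\delta)$. Since $\pi(t)=d\,h(t)/n'$, we
conclude that
\begin{equation}\label{eq:sandwich}
\frac{\alpha\beta^2}2\cdot\frac w{n'\delta}\ \le\ \pi(t)\ \le\
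\frac{16}{\alpha\beta}\cdot\frac w{n'\delta}
\qquad\text{whenever }w\ge\frac{d\delta}\Psi .
\end{equation}

\smallskip
\emph{The number of queries.} Let
\[
M=\left\lfloor\frac{32C^2}{\alpha^2\beta^3}\right\rfloor+1,\qquad
J=\left\lceil\frac2\rho\right\rceil,\qquad\eta=\frac\rho{4M^J},\qquad
w_\ell=\left\lceil\frac{d\delta}\Psi\right\rceil M^\ell\quad(1\le\ell\le J).
\]
As $d\delta/\Psi\ge1$, we have $w_J\le2M^Jd\delta/\Psi$. If $w_J>d$, then
$\eta\Psi/\delta<1$ and there is nothing to prove. So assume $w_J\le d$.
By~\eqref{eq:sandwich}, every correct output for a string with $w_\ell$ ones lies
in
\[
I_\ell=\frac{w_\ell}{n'\delta}\cdot
\left[\frac{\alpha\beta^2}{2C},\ \frac{16C}{\alpha\beta}\right].
\]
These $J$ intervals are pairwise disjoint by the choice of $M$.

Let $T$ be the expected number of queries on $G_{\mathbf 0}$, the graph of the
all-zero string. We may assume that $T$ is finite. Draw $\sigma$ uniformly among
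the strings with $w_\ell$ ones. Run the algorithm on $G_{\mathbf 0}$ and on
$G_\sigma$ with the same coins and the same answers to \op{jump}. The two runs
agree unless the first reads a position where $\sigma$ has a one. The first run
is independent of $\sigma$, so this has probability at most $Tw_\ell/d$. Hence
the output on $G_{\mathbf 0}$ lies in $I_\ell$ with probability at least
$\rho-Tw_J/d$. Summing over $\ell$ gives $J(\rho-Tw_J/d)\le1$, and therefore
\[
T\ge\frac{\rho d}{2w_J}\ge\frac{\eta\Psi}\delta .\qedhere
\]
\end{proof}

A sorted list would reveal the low-degree neighbors of $t$ at once. For
Theorem~\ref{thm:sorted} we move the low-degree nodes one step further away. We
also make all degrees independent of $\sigma$ by swapping pairs of edges, a
standard device that is also used in~\cite{BJTWY25,BJ26}.

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
Keep $H$, $Z$ and $R$. Add a graph $Z'$ made of $\lceil d/\delta\rceil$ copies of
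$K_{\delta,kb_1}$, and now choose $z_1,\dots,z_d$ on the sides of size $\delta$
in $Z'$. As $\delta\le\Psi$ and $kb_1\le2\Psi$, the graph $Z'$ has at most
$6d\Psi/\delta$ nodes and at most $4d\Psi\le8m$ edges. Add two nodes $t$ and
$t'$. If $\sigma_j=0$, insert the edges $ta_j$ and $t'z_j$. If $\sigma_j=1$,
insert $tz_j$ and $t'a_j$.

The minimum degree is still $\delta$. The degeneracy is still $\kappa$: delete
$H$ and $Z$ as before, then the large sides of $Z'$, then its small sides, and
then $t$ and $t'$.

For every $\sigma$, all $a_j$ and $z_j$ have degree $kb_1+1$, and both $t$ and
$t'$ have degree $d$. Number the nodes starting with
$t,t',a_1,z_1,a_2,z_2,\dots$, and order every adjacency list by degree, breaking
ties by number. The $j$-th entries of the lists of $t$ and $t'$ depend only on
$\sigma_j$. In the lists of $a_j$ and $z_j$, one fixed position holds $t$ or
$t'$, according to $\sigma_j$. Nothing else depends on $\sigma$. So every query,
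including \op{sorted}, reads at most one bit.

It remains to verify~\eqref{eq:sandwich}. Let $p_i$ be the distribution of the
walk from $t$ after $i$ steps. The ratio $p_{i+1}(v)/d_v$ is the average of
$p_i(u)/d_u$ over the neighbors $u$ of $v$. Hence for all $i\ge1$ and all $v$,
\[
\frac{p_i(v)}{d_v}\le\max_u\frac{p_1(u)}{d_u}=\frac1{d(kb_1+1)} .
\]
In particular $p_i(a_j)\le1/d$ and $p_i(z_j)\le1/d$. So the probability that the
walk visits $\{a_j,z_j:\sigma_j=1\}$ within $i$ steps is at most $2iw/d$. If it
avoids this set, then $X_i$ is $t$ or lies in $H$ on a level at most $i$. This
proves~\eqref{eq:level}, and with it the upper bound in~\eqref{eq:sandwich}.

With probability $\frac wd\cdot\frac{kb_1}{kb_1+1}\ge\frac w{2d}$, the node $X_2$
lies on a large side of $Z'$ and has degree $\delta$. Thus
$h(t)\ge\alpha\beta^2w/(2d\delta)$, which is the lower bound
in~\eqref{eq:sandwich}. The last part of the proof of Theorem~\ref{thm:lower} now
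applies unchanged.
\end{proof}

Finally, we maximize over the degree of the target.

\begin{corollary}\label{cor:worst}
Let $(n,m,\kappa,\delta)$ extend to an admissible tuple, and let $\alpha,c,p_f$
be constants. Consider arbitrary targets in graphs with $\Theta(n)$ nodes,
$\Theta(m)$ edges, degeneracy $\kappa$ and minimum degree $\delta$.
\begin{enumerate}
\item[(a)] With \op{deg}, \op{neigh} and any subset of $\{\op{jump},\op{adj}\}$,
the worst-case expected time is $\Theta(\Phi/\delta)$.
\item[(b)] With all five queries and $\delta=1$, it is
$\Theta(\min(\Phi,\sqrt n))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (a) follows from Theorem~\ref{thm:upper}
and~\eqref{eq:PsiPhi}. For (b) we use Theorem~3.1.1 of~\cite{BJ26}: with all five
queries, $\pi(t)$ can be estimated with constant relative error and constant
failure probability in expected time $O(\sqrt n)$. Interleave that algorithm with
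Algorithm~\ref{alg:main}, each with failure probability $p_f/2$, and return the
first answer.

For the lower bounds, let $d$ be an integer with $\delta\le d\le\min(n,\Phi)$,
and let $x=2m/\kappa^2$. By~\eqref{eq:PsiPhi} and Lemma~\ref{lem:F}(c),
\[
\frac{2m}d\ge\frac{2m}\Phi\ge\beta^2\Phi,\qquad
\kappa F\Big(\frac{2m}{\kappa d}\Big)\ge\kappa F\Big(\frac x{F(x)}\Big)
\ge\beta^2\Phi .
\]
Hence $\Psi\ge\beta^2d$. For (a), apply Theorem~\ref{thm:lower} with
$d=\min(n,\lfloor\Phi\rfloor)$. This is $\Omega(\Phi)$, because
$\Phi\le\sqrt{2m}/\beta\le2n/\beta$. For (b), apply Theorem~\ref{thm:sorted} with
$d=\lfloor\min(\Phi,\sqrt n)\rfloor$. The graphs have $\Theta(n)$ nodes, because
$d\Psi\le d^2\le n$. The additive $-1$ in both theorems is harmless, since every
algorithm takes at least unit time.
\end{proof}

For $\kappa=\delta=1$ and $m=n$, the hard instances have degeneracy one, so they
are forests. For $\kappa=O(1)$ we have $m=\Theta(n)$ and $\Phi=\Theta(F(n))$.
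This proves~\eqref{eq:planar} for every class of bounded degeneracy that contains
all forests, with or without the additional queries.

\section{Conclusion}

For constant teleport probability and accuracy, local PageRank estimation on
undirected graphs has complexity $\Theta(\Psi(m,\kappa,d_t)/\dmin)$. The
$\sqrt m$ term of earlier bounds is needed only when $\kappa=\Theta(\sqrt m)$,
and bounded degeneracy makes the problem subpolynomial. Our results are
theoretical, and we report no experiments. The upper bound is explicit in
$\alpha$, $c$ and $p_f$, but we do not claim that its dependence on these three
parameters is optimal. A natural next question is whether degeneracy governs the
cost of single-pair Personalized PageRank in a similar way.

\begin{thebibliography}{99}\small

\bibitem{AHL02} N.~Alon, S.~Hoory, and N.~Linial. The Moore bound for irregular
graphs. \emph{Graphs and Combinatorics}, 18:53--57, 2002.

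\bibitem{ABC07} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and
S.-H.~Teng. Local computation of PageRank contributions. In \emph{WAW}, 2007.

\bibitem{BJ26} C.~Bertram and M.~V.~Jensen. Personalized PageRank estimation in
undirected graphs. arXiv:2602.10843, 2026.

\bibitem{BJTWY25} C.~Bertram, M.~V.~Jensen, M.~Thorup, H.~Wang, and S.~Yan.
Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.

\bibitem{BP98} S.~Brin and L.~Page. The anatomy of a large-scale hypertextual web
search engine. In \emph{WWW}, 1998.

\bibitem{CN85} N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing
algorithms. \emph{SIAM Journal on Computing}, 14(1):210--223, 1985.

\bibitem{DKLR00} P.~Dagum, R.~Karp, M.~Luby, and S.~Ross. An optimal algorithm
for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 29(5):1484--1496,
2000.

\bibitem{ERR19} T.~Eden, D.~Ron, and W.~Rosenbaum. The arboricity captures the
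complexity of sampling edges. arXiv:1902.08086, 2019.

\bibitem{ERS16} T.~Eden, D.~Ron, and C.~Seshadhri. Sublinear time estimation of
degree distribution moments: The degeneracy connection. arXiv:1604.03661, 2016.

\bibitem{FRCS05} D.~Fogaras, B.~R\'acz, K.~Csalog\'any, and T.~Sarl\'os. Towards
scaling fully personalized PageRank: Algorithms, lower bounds, and experiments.
\emph{Internet Mathematics}, 2(3):333--358, 2005.

\bibitem{HHL24} F.~Henning, R.~van der Hofstad, and N.~Litvak. Power-law
hypothesis for PageRank on undirected graphs. arXiv:2407.13730, 2024.

\bibitem{KWY25} T.~C.~Kwok, Z.~Wei, and M.~Yang. On solving asymmetric diagonally
dominant linear systems in sublinear time. arXiv:2509.13891, 2025.

\bibitem{LBG15} P.~Lofgren, S.~Banerjee, and A.~Goel. Bidirectional PageRank
estimation: From average-case to worst-case. In \emph{WAW}, 2015.
arXiv:1507.08705.

\bibitem{TW25} M.~Thorup and H.~Wang. Instance-optimality of bidirectional
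PageRank estimation. arXiv:2512.16087, 2025.

\bibitem{TWWY25} M.~Thorup, H.~Wang, Z.~Wei, and M.~Yang. PageRank centrality in
directed graphs with bounded in-degree. arXiv:2508.01257, 2025.

\bibitem{Wang24} H.~Wang. Revisiting local PageRank estimation on undirected
graphs: Simple and optimal. In \emph{KDD}, 2024. arXiv:2409.08978.

\bibitem{WW23} H.~Wang and Z.~Wei. Estimating single-node PageRank in
$\tilde O(\min\{d_t,\sqrt m\})$ time. \emph{PVLDB}, 2023. arXiv:2307.13162.

\bibitem{WWWY24} H.~Wang, Z.~Wei, J.-R.~Wen, and M.~Yang. Revisiting local
computation of PageRank: Simple and optimal. In \emph{STOC}, 2024.
arXiv:2403.12648.

\end{thebibliography}
\end{document}
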